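# Worst-Case Studies in Distributed Submodular Maximization: Small Approximate Programs for Sparse Networks and an Exponential Lower Bound for Exact Ones

Claude

*Autonomous unpublished manuscript*

Abstract— **Downie, Gharesifard and Smith showed that the worst-case ratio of the distributed greedy strategy on a network of $n$ agents is determined by a linear program with $4^n$ variables. We show that, for any fixed relative error and bounded average degree, a program of polynomial size approximates this ratio and produces a nearly worst-case function. For bounded maximum degree, the program has size linear in $n$. Allowing an error is necessary: on some networks of bounded degree the exact ratio has exponentially many digits, and comparing it with a threshold is EXPTIME-complete. Some restriction on the network is also necessary: assuming Gap-ETH, no polynomial-time algorithm approximates the ratio of every network within a constant factor.**

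## I. Introduction

Submodular functions model objectives with diminishing returns, such as the area covered by a team of sensors. When agents choose actions greedily and in sequence, each seeing all earlier choices, they obtain at least half of the optimum of a normalized monotone submodular objective [2]. Gharesifard and Smith [3] asked what remains of this guarantee when a directed acyclic graph (DAG) $\mathcal G$ limits what each agent sees. Grimsman, Ali, Hespanha and Marden [4] related the resulting worst-case ratio $\gamma(\mathcal G)$ to the fractional independence number, and asked for a precise description of it.

Downie, Gharesifard and Smith [1, Theorem V.1] proved that $\gamma(\mathcal G)$, together with a function attaining it, can be read from a linear program with $4^n$ variables; see also the recent survey [5]. They identify this size as the drawback of the method. We study when a much smaller program can do the same work.

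Our program keeps only the values of a function on small sets, in the spirit of the Sherali–Adams hierarchy [6]. Its feasible points are partial polymatroids in the sense of Fritz and Chaves [7]. These need not extend to submodular functions, and the main step is to repair them at a small cost. Our lower bounds for the exact ratio pass through linear inequalities for submodular functions. Hannula [8] studied the complexity of such inequalities and proved coNP-completeness for the subclass of normal polymatroids. Encoding a computation by independence and dependence constraints is familiar from Li's undecidability results for entropies [9].

Statement of Contributions: For every fixed $\varepsilon>0$, we give a linear program that determines $\gamma(\mathcal G)$ and a worst-case function up to a factor $1-\varepsilon$. It has polynomial size for bounded average degree and linear size for bounded maximum degree (Theorem V.1). We then prove, with no complexity assumption, that the exact ratio can require $2^{\Omega(n)}$ digits and $2^{\Omega(n)}$ time on graphs of bounded degree (Theorem VI.1). Thus, among exact programs with bounded integer coefficients, the size of the program in [1] is optimal up to the constant in the exponent. Finally, under Gap-ETH, we exclude polynomial-time constant-factor approximation on unrestricted graphs (Theorem VI.5).

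## II. Preliminaries

A *polymatroid* on a finite set $W$ is a normalized, monotone and submodular function $h:2^W\to\mathbb R$. We identify $e$ with $\{e\}$, write $S+e$ for $S\cup\{e\}$, and set
$$h(A|B)=h(A\cup B)-h(B),\qquad I_h(e;e'|S)=h(e|S)-h(e|S+e').$$
A function with $h(\emptyset)=0$ is a polymatroid if and only if
$$h(e|S)\ge0\quad\text{and}\quad I_h(e;e'|S)\ge0\tag{1}$$
for all $S$, all $e\notin S$ and all $e'\notin S+e$. We use four standard facts.

**(P1) Substitutions.** A *substitution* $\pi$ assigns a set $\pi(e)\subseteq W$ to each element $e$ of a set $Y$. We put $\pi(S)=\bigcup_{e\in S}\pi(e)$. If $h$ is a polymatroid on $W$, then $h\circ\pi$ is a polymatroid on $Y$, because $\pi$ preserves unions and $\pi(S\cap T)\subseteq\pi(S)\cap\pi(T)$.

**(P2) Products** (see [10]). If $g,g'$ are polymatroids with values in $[0,1]$, then so is $h=1-(1-g)(1-g')$. Indeed,
$$h(e|S)=g(e|S)\,(1-g'(S))+(1-g(S+e))\,g'(e|S)\tag{2}$$
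is nonnegative and nonincreasing in $S$.

**(P3) Distances.** For a polymatroid $h$, the quantity $D_h(A,B)=h(A|B)+h(B|A)$ satisfies the triangle inequality, and
$$|h(A)-h(B)|\le D_h(A,B),\qquad D_h(A\cup A',B\cup B')\le D_h(A,B)+D_h(A',B').$$

**(P4) Strict submodularity** (used similarly in [11]). On sets of size at most $k$, the function $z_k(S)=2k|S|-|S|^2$ takes values in $[0,k^2]$. There it satisfies (1) with slack: $z_k(e|S)\ge1$ and $I_{z_k}(e;e'|S)=2$.

## III. Linear Programming Representation

In [1], a set function is stored as a vector with one coordinate for every set. We store only some of these coordinates.

**Definition III.1.** Let $\mathcal F$ be a family of sets closed under taking subsets. A *partial polymatroid* on $\mathcal F$ is a vector $v\in[0,1]^{\mathcal F}$ with $v(\emptyset)=0$ that satisfies each inequality in (1) involving only sets of $\mathcal F$.

Equivalently, $v$ is a $[0,1]$-valued polymatroid on every $T\in\mathcal F$. If the sets in $\mathcal F$ have size at most $k$, this amounts to $O(k^2|\mathcal F|)$ linear constraints.

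For the lower bounds we also need general linear objectives.

**Definition III.2.** A *form* on $W$ is an expression $\Lambda(h)=\sum_t\pm h(T_t)$, where the sets $T_t\subseteq W$ are nonempty and may repeat. Its *load* is the largest number of terms containing any one element. Its *value* is
$$\lambda(\Lambda)=\max\{\Lambda(h): h\text{ a polymatroid on }W,\ h(W)\le1\}\ge0.$$

## IV. Distributed Submodular Maximization

### A. Problem Definition

Let $\mathcal G=(V,E)$ be a DAG on $n$ agents. Agent $i$ observes its set $\mathcal N_i$ of in-neighbors. We write $d_i=|\mathcal N_i|$ and $U=\bigcup_i\mathcal N_i$. The *degree* of an agent counts both incoming and outgoing edges.

The agents have disjoint, finite, nonempty action sets $X_i$, and the objective is a polymatroid $f$ on $X=\bigcup_iX_i$. A *greedy solution* $\{x_1,\dots,x_n\}$ satisfies
$$x_i\in\arg\max_{x\in X_i}f\big(x\,\big|\,\{x_j:j\in\mathcal N_i\}\big)\quad\text{for all }i.$$
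Let $OPT$ be a best choice of one action per agent, and assume $f(OPT)>0$. Then $\gamma(f,X,\mathcal G)$ is the least value of a greedy solution divided by $f(OPT)$. We set
$$\gamma(\mathcal G)=\inf_{f,X}\gamma(f,X,\mathcal G),\qquad \rho(\mathcal G)=1/\gamma(\mathcal G).$$

### B. Performance Guarantees

It is convenient to work with functions of the agents instead of the actions. For a polymatroid $h$ on $V$, let
$$J(h)=h(U)+\sum_{i\in V}h(i|\mathcal N_i).$$
On the action sets $X_i=\{g_i,o_i\}$, define
$$f_h(S)=h\Big(\{i:g_i\in S\}\cup\bigcup_{i:\,o_i\in S}\mathcal N_i\Big)+\sum_{i:\,o_i\in S}h(i|\mathcal N_i).\tag{3}$$
The following preparatory lemma adapts the estimates and the two-action construction of [4, Section IV-D].

**Lemma IV.1.** *The maximum of $J(h)$ over polymatroids with $h(V)\le1$ is $\rho(\mathcal G)$. Every nonzero such $h$ satisfies $\gamma(f_h,X,\mathcal G)\le1/J(h)$.*

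*Proof.* By (P1), $f_h$ is a polymatroid. Given $\{g_j:j\in\mathcal N_i\}$, both actions of agent $i$ have marginal value $h(i|\mathcal N_i)$. Hence $\{g_1,\dots,g_n\}$ is a greedy solution of value $h(V)\le1$, while $\{o_1,\dots,o_n\}$ has value $J(h)$.

Conversely, take any $f$, a greedy solution $\{x_i\}$ and an optimal solution $\{x_i^*\}$. Write $x_S=\{x_i:i\in S\}$ and $h(S)=f(x_S)$. Since $\mathcal N_i\subseteq U$,
$$f(OPT)\le f(x_U)+\sum_if(x_i^*|x_U)\le f(x_U)+\sum_if(x_i^*|x_{\mathcal N_i})\le J(h).$$
In particular $h\ne0$, and dividing by $h(V)$ completes the proof. ∎

## V. Nearly Worst-Case Functions Using Small Linear Programs

### A. Linear Program Formulation

Fix an integer $k\ge2$. We measure distances between agents in the undirected graph underlying $\mathcal G$. If $|U|\le k$, then for this purpose we first join every two agents of $U$.

Let $\mathcal F_k$ be the family of sets of at most $k$ agents. Let $\mathcal L_k\subseteq\mathcal F_k$ consist of the sets whose pairwise distances are at most $2^{k^5}$. Each of the sets $U$, $\mathcal N_i$, $\mathcal N_i+i$ that belongs to $\mathcal F_k$ has diameter at most two, and so belongs to $\mathcal L_k$.

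Define $J_k(v)=t_0(v)+\sum_{i\in V}t_i(v)$, where
$$t_0(v)=\begin{cases}v(U)&\text{if }|U|\le k,\\1&\text{otherwise,}\end{cases}\qquad t_i(v)=\begin{cases}v(i|\mathcal N_i)&\text{if }d_i<k,\\1&\text{otherwise.}\end{cases}$$
Our linear program is
$$\hat\rho=\max\{J_k(v):v\text{ is a partial polymatroid on }\mathcal L_k\}.\tag{4}$$

### B. Main Result

**Theorem V.1.** *Let $\mathcal G$ be a DAG with maximum in-degree $d$ and average in-degree $\bar d=|E|/n$. For $0<\varepsilon<1$, put*
$$\kappa=\min\{d,\ \bar d(2\bar d+1)\},\qquad k=\lceil(\kappa+1)/\varepsilon\rceil.$$
*An optimal solution of (4) explicitly determines a polymatroid $f$, with two actions per agent, such that*
$$\frac1{\hat\rho}\le\gamma(\mathcal G)\le\gamma(f,X,\mathcal G)\le\frac1{(1-\varepsilon)\hat\rho}.$$
*The program has at most $(n+1)^k$ variables and $O(k^2)$ times as many constraints. If all degrees are at most $\Delta$, it has at most $C(\Delta,\varepsilon)\,n$ variables and constraints.*

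The proof uses two lemmas. The first passes from $\mathcal L_k$ to all small sets, and the second from small sets to all sets.

**Lemma V.2.** *Every partial polymatroid $v$ on $\mathcal L_k$ explicitly determines a partial polymatroid $w$ on $\mathcal F_k$ with $J_k(w)\ge(1-1/k)J_k(v)$.*

*Proof.* Call a scale $s\in\{1,\dots,k^5\}$ *good* for $S\in\mathcal F_k$ if no two agents of $S$ have distance in $(2^s,2^{s+1}]$. Each pair excludes at most one scale. So the fraction of scales that are not good for $S$ is at most $\theta=1/(2k^3)$.

If $s$ is good for $S$, then having distance at most $2^s$ is an equivalence relation on $S$, by the triangle inequality. Its classes belong to $\mathcal L_k$. Put
$$u_s(S)=1-\prod_{\text{classes }C}(1-v(C)).$$
If $s$ is not good for $S$, put $u_s(S)=0$. Let $u$ be the average of the $u_s$ over all scales. Then $u(\emptyset)=0$, all values of $u$ lie in $[0,1]$, and $u(S)=v(S)$ whenever $S$ has diameter at most two.

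Suppose $s$ is good for $T$, with classes $C_1,\dots,C_l$. Then $s$ is good for every $S\subseteq T$, and
$$u_s(S)=1-\prod_j\big(1-v(S\cap C_j)\big).$$
By (P2), $u_s$ is a polymatroid on $T$. Taking $T=S+i$ or $T=S+i+j$ in $\mathcal F_k$ and averaging over $s$, we obtain
$$u(i|S)\ge-\theta,\qquad I_u(i;j|S)\ge-2\theta.$$
By (P4), the vector
$$w=\frac{u+\theta z_k}{1+\theta k^2}$$
is therefore a partial polymatroid on $\mathcal F_k$. All sets occurring in $J_k$ have diameter at most two. Hence each term of $J_k(w)$ is at least the corresponding term of $J_k(v)$ divided by $1+\theta k^2=1+1/(2k)$. ∎

**Lemma V.3.** *Let $w$ be a partial polymatroid on $\mathcal F_k$, and define*
$$h(S)=\begin{cases}1-(1-|S|/k)(1-w(S))&\text{if }|S|\le k,\\1&\text{if }|S|\ge k.\end{cases}$$
*Then $h$ is a nonzero polymatroid on $V$ with $h(V)\le1$, and*
$$J(h)\ge J_k(w)-\frac1k\sum_{i\in V}d_i\,t_i(w).$$

*Proof.* By (P2), $h$ is a polymatroid on every set of size at most $k$. The remaining inequalities in (1) are
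$$h(i|S)=0\ \text{ for }|S|\ge k,\qquad I_h(i;j|S)=1-h(S)\ge0\ \text{ for }|S|\ge k-1.$$
So $h$ is a polymatroid, and $h(i)\ge1/k$ for every $i$.

Clearly $h(U)\ge t_0(w)$. Moreover, $h(i|\mathcal N_i)\ge(1-d_i/k)\,t_i(w)$. For $d_i<k$ this follows from (2), and for $d_i\ge k$ the right side is nonpositive. Summing gives the claim. ∎

*Proof of Theorem V.1.* Restrict a maximizer in Lemma IV.1 to $\mathcal L_k$. Every term of $J$ is at most one, so $\hat\rho\ge\rho(\mathcal G)$.

Now let $v$ be optimal in (4), and construct $w$ and $h$ by the two lemmas. The restriction of $w$ to $\mathcal L_k$ is feasible in (4), so
$$\sum_id_it_i(w)\le d\,J_k(w)\le d\hat\rho.$$
By Turán's bound, the underlying graph has an independent set $A$ with $|A|\ge n/(2\bar d+1)$. The polymatroid $S\mapsto\min\{1,|S\cap A|\}$ shows that $\rho(\mathcal G)\ge|A|$. Hence also
$$\sum_id_it_i(w)\le\bar dn\le\bar d(2\bar d+1)\hat\rho.$$
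It follows that
$$J(h)\ge(1-1/k)\hat\rho-\kappa\hat\rho/k\ge(1-\varepsilon)\hat\rho.$$
By Lemma IV.1, the function $f=f_h$ in (3) has the required ratio.

Finally, $|\mathcal L_k|\le|\mathcal F_k|\le(n+1)^k$. If degrees are at most $\Delta$, then $k\le\lceil(\Delta+1)/\varepsilon\rceil$, and each member of $\mathcal L_k$ lies in one of $n$ balls of radius $2^{k^5}$ in a graph of degree at most $\Delta+k$. This gives the linear bound. ∎

## VI. Limits of the Programming Approach

### A. Exact Values on Sparse Graphs

Let $\mathcal D_\Delta$ be the class of DAGs with all degrees at most $\Delta$ and no directed path of three edges.

**Theorem VI.1.** *There are constants $\Delta$ and $c>0$ with the following properties.*

*(i) For every sufficiently large $n$, some $\mathcal G\in\mathcal D_\Delta$ with $n$ agents has a ratio $\gamma(\mathcal G)$ whose numerator and denominator, in lowest terms, are both at least $2^{2^{cn}}$.*

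*(ii) Given $\mathcal G\in\mathcal D_\Delta$ and a positive integer $L\le n$, deciding whether $\gamma(\mathcal G)\ge1/L$ is EXPTIME-complete. No deterministic Turing machine decides it in time $O(2^{cn})$.*

We use three lemmas. They turn a form into a graph, a system of equations into a form, and a computation into a system of equations. Each step increases the size by only a constant factor.

**Lemma VI.2.** *From a form $\Lambda$ of bounded load on a nonempty set $W$, one can construct in polynomial time a graph $\mathcal G\in\mathcal D_{O(1)}$ with $n=O(|W|)$ agents, and a positive integer $L\le n$, such that*
$$\rho(\mathcal G)=L+\lambda(\Lambda).$$
*The constants depend only on the load. Suppose also that $\Lambda(h)=h(T)-h(T')+\Lambda'(h)$ for two specified terms, where $\Lambda'\le0$ on all polymatroids. Then the construction supplies an edge $e$ such that $\mathcal G+e$ is a DAG with $\rho(\mathcal G+e)=L$.*

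*Proof.* We first shorten the terms with auxiliary elements, as is done for polymatroid bounds in [12]. For each term $\pm h(\{w_1,\dots,w_l\})$, introduce new elements $y_1,\dots,y_l$. Put $B_1=\{w_1\}$ and $B_j=\{y_{j-1},w_j\}$ for $j>1$. Replace the term by
$$\pm h(y_l)-\sum_{j=1}^lD_h(y_j,B_j).\tag{5}$$
By (P3) and induction,
$$D_h(y_l,\{w_1,\dots,w_l\})\le\sum_jD_h(y_j,B_j).$$
So (5) is at most the original term. Equality holds when $h$ is extended by the substitution $y_j\mapsto\{w_1,\dots,w_j\}$. Thus the value of the form is unchanged.

Note that $-D_h(y,B)=h(y)+h(B)-2h(B+y)$. Hence positive terms now have size at most two, negative terms have size at most three, and the load and the number of elements have grown by constant factors. After unused elements are discarded, every element lies in a positive term. We call the new form $\Lambda$ again.

Create three agents $s_{w,t},c_{w,t},r_{w,t}$ for each positive term $t$ and each $w\in T_t$. Create one agent $r_t$ for each negative term $t$, and two further agents $p,p'$. Let $\pi(w)$ be the set of all agents $s_{w,t}$ with first index $w$. The only observations are these:

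1. $r_{w,t}$ observes $\pi(w)+c_{w,t}$.
2. $r_t$ observes $\pi(T_t)$.
3. If a positive term $t$ has two agents $c_{w,t}$, the second observes the first.
4. $p'$ observes $p$.

This graph has the required size, degrees and path lengths. Let $L$ be the number of $r$-agents plus two.

Let $h$ be a polymatroid on the agents with $h(V)\le1$, and put $g=h\circ\pi$. We bound the contributions to $J(h)$ in groups:

- The term $h(U)$ and the agents $p,p'$ together contribute at most $2$.
- The agent $r_t$ contributes at most $1-g(T_t)$.
- The pair $s_{w,t},r_{w,t}$ contributes at most $g(w)+1-h(\pi(w)+c_{w,t})=1-h(c_{w,t}|\pi(w))$.
- The $c$-agents of a positive term $t$ contribute $h(\{c_{w,t}:w\in T_t\})\le g(T_t)+\sum_{w\in T_t}h(c_{w,t}|\pi(w))$.

Summing gives $J(h)\le L+\Lambda(g)$.

Conversely, let $g$ be a polymatroid with values in $[0,1]$ on the elements of the form. Put $h(S)=1$ if $S$ contains $p$, $p'$ or an $r$-agent. Otherwise, let $h(S)$ be the value of $g$ on the set of first indices of the agents in $S$. All marginals of $h$ are nonnegative and nonincreasing, and all four bounds above are equalities. Lemma IV.1 now gives $\rho(\mathcal G)=L+\lambda(\Lambda)$.

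Under the additional hypothesis, the shortened form is $h(y)-h(y')+\Lambda''(h)$ with $\Lambda''\le0$ on all polymatroids. Call its first two terms $t$ and $t'$, and let $e=(c_{y,t},r_{t'})$. In $\mathcal G+e$, the two endpoints of $e$ contribute at most $1$ together, and so do $s_{y,t}$ and $r_{y,t}$. The other bounds are unchanged, so $J(h)\le L+\Lambda''(g)\le L$. The construction above with $g=0$ attains $L$. ∎

A *system* on a finite set $Y$ has unknown polymatroids $P_1,P_2,\dots$ on $Y$. Each equation equates two sums of functions $P_j\circ\pi$, where the $\pi$ are given substitutions from $Y$ to $Y$. For each such $\pi$, we require every element to belong to $\pi(e)$ for at most two $e$. The *length* of the system is the total number of unknowns and summands. We write $Y^j$ for a separate copy of $Y$ assigned to $P_j$, and $S^j$ for the copy of $S\subseteq Y$ in it.

**Lemma VI.3.** *From a system on $Y$, one can construct in polynomial time a form $\Phi$ on a set $W\supseteq\bigcup_jY^j$. It has load $O(1)$ and $|W|=O(|Y|)$, with constants depending only on the length, and it has the following properties.*

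*(a) For every polymatroid $h$ on $W$, we have $\Phi(h)\ge0$, and the functions $P_j(S)=h(S^j)$ satisfy each equation at each $S\subseteq Y$ with error at most $\Phi(h)$.*

*(b) Every exact solution arises in this way from a polymatroid $h$ with $\Phi(h)=0$.*

*Proof.* Introduce a new unknown for each summand, and one for the common value of the two sides of each equation. Exact solutions extend to the new unknowns by (P1). The error of an old equation is at most the sum of the errors of the new ones. So it suffices to treat equations of the shape
$$P_i=\sum_{j\in\Gamma}P_j\circ\pi_j,\qquad i\notin\Gamma,\tag{6}$$
and to bound the sum of their errors.

For each equation $\ell$ of this shape, add a set $K_\ell=\{k_e:e\in Y\}$ of new elements, called *keys*. For $S\subseteq Y$ and $T\subseteq\bigcup_jY^j$, write
$$\Pi(S)=\bigcup_{j\in\Gamma}\pi_j(S)^j,\qquad \phi(T)=\sum_jh(T\cap Y^j)-h(T|K_\ell).$$
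Define $\Phi=\sum_\ell\Phi_\ell$, where
$$\Phi_\ell(h)=\phi(Y^i)+\phi\Big(\bigcup_{j\in\Gamma}Y^j\Big)+\sum_{e\in Y}D_h\big(\{e^i,k_e\},\ \Pi(e)+k_e\big).\tag{7}$$
Each element occurs in a bounded number of terms.

*Proof of (a):* By submodularity, $\phi$ is nondecreasing, and $\phi(\emptyset)=0$. Thus all three parts of (7) are nonnegative. The difference between the two sides of (6) at $S$ is
$$\phi(S^i)-\phi(\Pi(S))+\big[h(S^i\cup K_\ell)-h(\Pi(S)\cup K_\ell)\big].$$
These three terms are bounded in absolute value by the three parts of (7), the last by (P3).

*Proof of (b):* For $T\subseteq\bigcup_jY^j$, put
$$p(T)=\sum_jP_j(\{e:e^j\in T\}),$$
and let $M$ be the maximum of $p$. For equation $\ell$, let $\tau_\ell$ send each $e^i$ to $\Pi(e)$ and fix all other elements. Put $p_\ell=p\circ\tau_\ell$.

By (6), the polymatroid $p_\ell$ agrees with $p$ on the subsets of each single $Y^j$. So, for $y\in Y^j$,
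$$p_\ell(y|T)\le p_\ell(y|T\cap Y^j)=p(y|T).\tag{8}$$
For $A\subseteq W$ with non-key part $T$, define
$$h(A)=\begin{cases}p(T)&\text{if $A$ contains no key},\\2M+p_\ell(T)&\text{if $K_\ell$ is the only key set meeting $A$},\\3M&\text{if at least two key sets meet $A$}.\end{cases}$$
In these three cases, a non-key element $y$ has marginal $p(y|T)$, $p_\ell(y|T)$ and $0$, respectively. A key in $K_\ell$ has marginal

- $2M+p_\ell(T)-p(T)\ge M$, if $A$ contains no key;
- $M-p_{\ell'}(T)\in[0,M]$, if the only key set meeting $A$ is $K_{\ell'}$ with $\ell'\ne\ell$;
- $0$, otherwise.

Using (8), we see that every marginal is nonnegative and does not increase when $T$ grows or a key is added. Hence $h$ is a polymatroid.

For every nonempty $K\subseteq K_\ell$, we have $h(T|K)=p_\ell(T)$. So the first two parts of (7) vanish. The third vanishes because $\tau_\ell$ maps $\{e^i\}$, $\Pi(e)$ and their union to the same set. ∎

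We next use the theorem of Chandra, Kozen and Stockmeyer [13] that every language decidable in deterministic time $2^{O(N)}$, on inputs of length $N$, is accepted by an alternating Turing machine in space $O(N)$. After adding a step counter and encoding symbols in binary, we may assume the following normal form.

The machine has one circular binary tape, indexed by $\mathbb Z_m$ with $m=O(N)$, and the head stays at cell $0$. A configuration is a pair $C=(q,S)$, where $q$ is the state and $S$ is the set of cells containing $1$. A move $\mu=(q',\beta',\delta)$ writes $\beta'$ in cell $0$, rotates the tape by $\delta\in\{-1,0,1\}$, and enters state $q'$. We denote the result by $\mu C$. For each nonhalting state and scanned bit there are two moves, possibly equal. The initial configuration $C_0=(q_0,S_0)$ encodes the input and has $S_0\neq\emptyset$, and every run from it halts.

**Lemma VI.4.** *Fix a machine in this normal form. From an input, one can construct in polynomial time a form $\Lambda$ of load $O(1)$ on $O(m)$ elements such that $\lambda(\Lambda)=0$ if and only if the machine accepts. If the machine is deterministic and rejects after $T$ steps, then $0<\lambda(\Lambda)\le2^{-T}$. The form satisfies the additional hypothesis of Lemma VI.2.*

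*Proof.* To each state $q$ and scanned bit $\beta$ we attach *rules*, each of which is a pair of moves. Let $\iota=(q,\beta,0)$ be the idle move.

- A universal state with moves $\mu,\mu'$ has the rule $(\mu,\mu')$.
- An existential state with moves $\mu,\mu'$ has the rules $(\mu,\mu)$ and $(\mu',\mu')$.
- An accepting state has the rule $(\iota,\iota)$.
- A rejecting state has no rule.

Let $Y=\mathbb Z_m\cup\{a,b\}$. Take one unknown $P_q$ for each state, and write $x(q,S)=I_{P_q}(a;b|S)$ for $S\subseteq\mathbb Z_m$.

For a move $\mu=(q',\beta',\delta)$, let $\pi_\mu$ fix $a$ and $b$ and send each cell $j\ne0$ to the cell $j+\delta$. It sends cell $0$ to $\{\delta\}$ if $\beta'=1$, and to $\emptyset$ otherwise. Put $P_\mu=P_{q'}\circ\pi_\mu$. For $C=(q,S)$ we then have
$$I_{P_\mu}(a;b|S\cup\{0\})=x(\mu C).\tag{9}$$
Let $\sigma_a$ send $0$ to $\{0,a\}$ and fix all other elements, and define $\sigma_b$ in the same way. For each rule $(\mu,\mu')$, take two new unknowns $R,Z$ and impose
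$$4P_\iota+R=P_\mu+P_{\mu'}+Z\circ\sigma_a+Z\circ\sigma_b.\tag{10}$$
The length of this system does not depend on the input. Let $\Phi$ be given by Lemma VI.3, read the $P_q$ from $h$ as in part (a), and define
$$\Lambda(h)=x(C_0)-2\Phi(h).$$
This is $P_{q_0}(S_0+a)-P_{q_0}(S_0)$ plus the nonpositive form $-P_{q_0}(a|S_0+b)-2\Phi(h)$. This proves the last assertion of the lemma.

*Upper bounds on $\lambda$.* Apply $I(a;b|S\cup\{0\})$ to both sides of (10). The terms with $Z$ vanish, and the term with $R$ is nonnegative. By (9) and Lemma VI.3(a), every configuration $C$ and every rule attached to its state and scanned bit satisfy
$$4x(C)\le x(\mu C)+x(\mu'C)+4\Phi(h).\tag{11}$$
Suppose the machine accepts. Let $\bar x$ be the maximum of $x$ over the reachable configurations from which it accepts. Each of these has a rule whose two successors are again of this kind. Thus $4\bar x\le2\bar x+4\Phi(h)$, and so $\Lambda(h)\le0$.

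Along a deterministic run $C_0,\dots,C_T$, inequality (11) gives
$$x(C_j)-2\Phi(h)\le\tfrac12\big(x(C_{j+1})-2\Phi(h)\big).$$
If $h(W)\le1$, then $x(C_T)\le1$, and hence $\Lambda(h)\le2^{-T}$.

*Positivity when the machine rejects.* For each reachable configuration $C$ from which the machine rejects, put $\xi(C)=4^{-H(C)}$, where $H(C)$ is the length of the longest run from $C$. Put $\xi=0$ elsewhere. Every rule at such a rejecting configuration has a rejecting successor with smaller $H$. Therefore
$$4\xi(C)\le\xi(\mu C)+\xi(\mu'C)\tag{12}$$
for all configurations and their rules.

Let $z=z_{|Y|}$ as in (P4), and define for $A\subseteq Y$
$$P_q(A)=z(A\setminus\{a\})+z(A\setminus\{b\})-\mathbf 1[a,b\in A]\,\xi(q,A\setminus\{a,b\}).$$
The sum of the first two terms has marginals at least $1$, and has $I(e;e'|S)\ge2$ unless $\{e,e'\}=\{a,b\}$. The last term changes these quantities by at most $1$ and $2$, respectively. For the remaining pair, $I_{P_q}(a;b|S)=\xi(q,S)\ge0$. So $P_q$ is a polymatroid, and $x=\xi$.

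It remains to solve (10) for $R$ and $Z$. Let $z'=z\circ\sigma_a+z\circ\sigma_b$. Any $e\notin S$ lies outside $\sigma_a(S)$ or outside $\sigma_b(S)$, so $z'(e|S)\ge1$.

Now take distinct $e,e'\notin S$, and call the triple $(e,e',S)$ *exceptional* if $\{e,e'\}=\{a,b\}$ and $0\in S$. If it is not exceptional, some $\sigma\in\{\sigma_a,\sigma_b\}$ has $e,e'\notin\sigma(S)$. The expression $z(A|\sigma(S))-z(A|\sigma(S)\cup B)$ is symmetric in $A,B$ and nondecreasing in each. Since $e\in\sigma(e)$ and $e'\in\sigma(e')$, it follows that
$$I_{z'}(e;e'|S)\ge I_{z\circ\sigma}(e;e'|S)\ge I_z(e;e'|\sigma(S))=2.$$
Take
$$Z=Mz,\qquad R=P_\mu+P_{\mu'}-4P_\iota+Mz'.$$
For large $M$, the function $R$ satisfies all inequalities in (1) other than those of exceptional triples. Those hold by (9) and (12). We have thus solved the system exactly. Lemma VI.3(b) gives $h$ with $\Lambda(h)=\xi(C_0)>0$, and rescaling $h$ shows that $\lambda(\Lambda)>0$. ∎

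*Proof of Theorem VI.1.* For a fixed machine, Lemmas VI.4 and VI.2 turn an input of length $N$ into a graph in $\mathcal D_{O(1)}$ with $O(N)$ agents, in polynomial time. We use three machines, and choose $\Delta$ and $c$ to suit all three.

For (i), take a deterministic machine that counts to $2^N$ in space $O(N)$ and then rejects. Its graph satisfies
$$0<\rho(\mathcal G)-L\le2^{-2^N}.$$
By Lemma IV.1, $\rho(\mathcal G)$ is rational. Its denominator is therefore at least $2^{2^N}$, and so is its numerator, since $\rho(\mathcal G)\ge1$. Adding an isolated agent increases $\rho$ by exactly one: its term in $J$ is at most one, and equals one if we give value $1$ to every set containing it. Padding with isolated agents gives (i) for all large $n$.

For (ii), solving the linear program in Lemma IV.1 takes time $2^{O(n)}$, so the problem is in EXPTIME. In our reduction, $\gamma(\mathcal G)\ge1/L$ holds exactly when the machine accepts. The languages decidable in time $2^{O(N)}$ include an EXPTIME-complete one, by padding. By the time hierarchy theorem [14], they also include one that is not decidable in time $O(2^N)$. Applying the reduction to these two languages proves both claims. ∎

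### B. Approximate Values on Unrestricted Graphs

Gap-ETH asserts that, for some $\eta>0$, no randomized algorithm running in time $O(2^{\eta N})$ distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which at most a $1-\eta$ fraction of the clauses can be satisfied.

Chalermsook et al. [15] proved the following under this hypothesis. There are $\delta,r_0>0$ such that, for all integers $q\ge r\ge r_0$, no algorithm running in time $O_{q,r}(N^{\delta\sqrt r})$ distinguishes $N$-vertex graphs containing a $q$-clique from those with no $K_{r,r}$ subgraph.

**Theorem VI.5.** *Assuming Gap-ETH, no polynomial-time algorithm approximates $\gamma(\mathcal G)$ within a constant factor on all DAGs.*

**Lemma VI.6.** *If the graph underlying $\mathcal G$ has no $K_{t,t}$ subgraph, then $\rho(\mathcal G)\ge n/(t(t+2)^2)$.*

*Proof.* Let $b(S)=|\{i:S\subseteq\mathcal N_i\}|$. Then $n-b$ is a coverage function, hence a polymatroid, and $b(S)<t$ whenever $|S|\ge t$. Define the nonincreasing function
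$$F(S)=\min\{b(S),t\}+t\max\{t+1-|S|,0\}^2.$$
We claim that $I_F(i;j|S)\le0$. If $|S|\ge t$, the first summand equals $b$ on all four sets involved, and the second is a convex function of the cardinality. If $|S|<t$, the first summand contributes at most $2t$ and the second contributes $-2t$. Hence $h=1-F/F(\emptyset)$ is a polymatroid with $h(V)\le1$.

Moreover, $F(\mathcal N_i)-F(\mathcal N_i+i)\ge1$ for every $i$. If $d_i<t$, the second summand drops. Otherwise the first drops, since $i$ is counted by $b(\mathcal N_i)$ but not by $b(\mathcal N_i+i)$. Thus $J(h)\ge n/F(\emptyset)\ge n/(t(t+2)^2)$. ∎

*Proof of Theorem VI.5.* We embed the input graph in a Cayley graph by means of a linear code, a device used by Godsil and Rooney [16].

Identify the $N$ vertices of a graph $H$ with distinct nonzero elements of a field $\mathbb F$ of characteristic two, with $|\mathbb F|\le2N$. For a set $A$ of vertices, put
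$$g(A)=\sum_{u\in A}(u,u^2,\dots,u^8).$$
By the Vandermonde determinant, any set of at most eight of the vectors $g(u)$ is linearly independent. So $g$ is injective on sets of size at most four. Let $V=\mathbb F^8$, and join $x$ and $y$ when $x+y=g(e)$ for an edge $e$ of $H$. Orient the edges along any linear order to obtain a DAG $\mathcal G$ with $n\le(2N)^8$ agents.

Suppose $H$ has a $q$-clique $Q$. The $n$ translates of $\{g(u):u\in Q\}$ are cliques, and they cover each agent $q$ times. For any clique $K$ and any polymatroid $h$ with $h(V)\le1$, submodularity gives $\sum_{i\in K}h(i|\mathcal N_i)\le h(K)\le1$. Hence
$$\rho(\mathcal G)\le1+n/q\le2n/q.\tag{13}$$

Next we show that, for $r\ge4$, a $K_{2r,2r}$ in the underlying graph yields a $K_{r,r}$ in $H$. Translate it so that one side contains $0$. The other side is then $\{g(e):e\in B\}$ for a set $B$ of $2r$ edges of $H$. By injectivity, each nonzero $x$ on the first side equals $g(A_x)$ for a unique set $A_x$ of size two or four, and $A_x\triangle e$ is an edge of $H$ for every $e\in B$.

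If $|A_x|=4$, then every $e\in B$ lies inside $A_x$, which contradicts $|B|>6$. So each $A_x$ is a pair meeting every $e\in B$ in exactly one vertex. Consequently some vertex $u$ lies in at least $r$ edges of $B$, say $\{u,w\}$ for $w\in B_0$. Every $A_x$ contains $u$, since otherwise it would contain $B_0$. Write $A_x=\{u,w_x\}$. The $2r-1$ distinct vertices $w_x$ are adjacent to all of $B_0$, so $H$ contains $K_{r,r}$.

If $H$ has no $K_{r,r}$, Lemma VI.6 therefore gives
$$\rho(\mathcal G)\ge\frac n{2r(2r+2)^2}.\tag{14}$$
A polynomial-time approximation algorithm, applied to $\mathcal G$, takes total time $O(N^\alpha)$ with $\alpha$ independent of $q$ and $r$. Choose $r\ge\max\{r_0,4\}$ with $\delta\sqrt r>\alpha$. Then choose $q$ so large that the constant approximation factor separates (13) from (14). This contradicts the result of [15]. ∎

## VII. Worst-Case Studies

We return to the two topics examined in [1, Section VI].

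### A. Size of Worst-Case Functions

By [1, Corollary VI.1], a worst-case function needs only $2n$ actions. Its values, however, may have to be very long.

**Corollary VII.1.** *Let $\mathcal G$ be a graph from Theorem VI.1(i). Every integer-valued worst-case function for $\mathcal G$ takes a value of at least $2^{2^{cn}}$. If a linear program with $M$ variables and integer data of absolute value at most $B$ has optimal value $\gamma(\mathcal G)$ or $1/\gamma(\mathcal G)$, then*
$$M\log_2(MB)\ge2^{cn}.$$

*Proof.* The ratio $\gamma(\mathcal G)$ is a quotient of two values of any worst-case function, which gives the first claim. By Cramer's rule, the denominator of the optimal value of the program divides a nonzero subdeterminant of its constraint matrix. Such a determinant has absolute value at most $M!\,B^M\le(MB)^M$. ∎

The bound holds however the program is constructed and however many constraints it has.

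### B. Benefits of Information

An example in [1] shows that an additional observation need not help. Recognizing the observations that do help is intractable.

**Corollary VII.2.** *Given a DAG $\mathcal G$ and an edge $e$ such that $\mathcal G+e$ is acyclic, deciding whether $\gamma(\mathcal G+e)>\gamma(\mathcal G)$ is EXPTIME-complete. This remains true when degrees are bounded by a suitable absolute constant.*

*Proof.* Both ratios can be computed in exponential time. For hardness, apply Lemmas VI.4 and VI.2 to a machine for an EXPTIME-complete language, as above. They give $\rho(\mathcal G)=L+\lambda(\Lambda)$ and $\rho(\mathcal G+e)=L$. So the edge helps exactly when the machine rejects, and EXPTIME is closed under complement. ∎

## VIII. Conclusions

On networks of bounded degree, a linear program of size $O(n)$ finds a worst-case function to any fixed relative accuracy. Once the degree bound exceeds an absolute constant, the exact ratio takes $2^{\Theta(n)}$ time and digits in the worst case. The approximate program remains polynomial for bounded average degree, and under Gap-ETH no comparable algorithm exists for all networks.

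We have not optimized the constants. Our bound on $C(\Delta,\varepsilon)$ is doubly exponential in a power of $\Delta/\varepsilon$, and the degree bound in Theorem VI.1 depends on the machines used. The best dependence on $\varepsilon$ and the smallest degree at which exact computation becomes hard remain open.
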